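\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Papx}{\Phi_{\rm approx}}
\newcommand{\MR}{MR$(M_T,M_L)$}

\begin{document}

\title{A Short Proof for the Parallel Diameter Approximation\\ of Massive Weighted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ceccarello, Pietracaprina, Pucci and Upfal proved that the diameter of a
connected undirected graph with polynomially bounded positive integer weights
can be approximated, with high probability, within a factor $O(\log^3 n)$ in
MapReduce, using linear total space, $\Theta(n^\epsilon)$ local space, and a
number of rounds governed by the hop length of short paths. We give a short
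proof of this theorem, with the same space and round bounds and with
approximation factor $O(\log^2 n)$. The original proof uses two clustering
algorithms and three probabilistic arguments. Ours uses one clustering, in
which the centers start at random times, and one elementary lemma: a small ball
meets few clusters. Applied to an optimal clustering, the lemma bounds the size
of the quotient graph. Applied to a shortest path, it bounds the approximation
factor. The same argument gives the factor $O(\log^2 n)$ for the original
algorithm.
\end{abstract}

\section{Introduction}\label{sec-intro}
A graph that is too large for one machine must be processed by many, each of
which holds a small part of it. On MapReduce-like platforms the scarce
resources are then memory and communication rounds. A natural way to estimate
the diameter under these constraints is to contract clusters of nearby nodes
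until the graph fits in one machine, and to measure the contracted graph. For
this to work the clusters must be few, they must be quick to grow, and no
shortest path may cross too many of them.

\vspace*{0.1cm}\noindent
\emph{Previous work.}
Cluster-based diameter estimation was studied by Meyer \cite{Mey08} in external
memory. Ceccarello, Pietracaprina, Pucci and Upfal developed it for MapReduce,
first for unweighted graphs \cite{CPPU15} and then for weighted ones
\cite{CPPU16}. Consider a connected undirected graph with $n$ nodes and
polynomially bounded positive integer weights, and fix constants
$0<\epsilon'<\epsilon<1$. Let $R$ be the optimal radius of a partition into
$\lceil n^{\epsilon'}\rceil$ clusters, and let $\ell_y$ be the number of edges
needed to realize every distance up to $y$. The main theorem of \cite{CPPU16}
(Theorem~3 there) states that, with high probability, an
$O(\log^3 n)$-approximate upper bound on the diameter can be found in
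$O(\ell_{R\log n}\log n)$ rounds, with linear total space and
$\Theta(n^\epsilon)$ local space.

Its proof has three probabilistic parts. A first algorithm, {\tt CLUSTER},
finds a distance scale, and is analyzed by showing that random centers hit all
large optimal clusters. A second algorithm, {\tt CLUSTER2}, clusters the graph
again at that scale, and its clusters are counted through a chain of
conditional halving events. Finally, the clusters that meet a piece of a
shortest path are counted separately in $O(\log n)$ annuli around the piece.
A later journal article \cite{CPPU20} also gives a polylogarithmic
approximation in linear space. We had access only to its abstract, so our
detailed comparison is with \cite{CPPU16}. As we recall it, the article also
guesses the scale by doubling, and we claim priority neither for that step nor
for the exponent in our approximation factor. Recent constant-factor distance
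oracles \cite{CQ26} need a machine with near-linear memory and do not apply in
this setting.

Clustering with random start times is due to Miller, Peng and Xu \cite{MPX13}.
For exponentially distributed times, Miller, Peng, Vladu and Xu
\cite[Lemma~2.2]{MPVX15} showed that a small ball meets few clusters. Filtser
\cite{Fil20} used this to build the sparse partitions of Jia et
al.~\cite{JLNRS05}, and noted that shortest paths then meet few clusters too.
These analyses, like the recent one in \cite{BFOSS26}, rank the centers by
arrival time and use memorylessness. Distances in the resulting cluster graph
were studied in \cite{CDHP20}, and sparse partitions were applied to Euclidean
$k$-center in \cite{CGGJ25}.

\vspace*{0.1cm}\noindent
\emph{Our contribution.}
We prove the theorem stated above under the same hypotheses, with the same
resources, and with factor $O(\log^2 n)$. The point of the proof is that a
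single property of the clustering is enough: every ball of radius $\Delta$
meets $O(\log n)$ clusters. A shortest path is covered by few such balls, which
gives the approximation factor. As soon as $\Delta\ge R$, the whole graph is
covered by $\lceil n^{\epsilon'}\rceil$ such balls, which bounds the number of
clusters. It therefore suffices to double $\Delta$ until the clusters are few,
running Bellman-Ford once for each value. The preliminary clustering, the
halving arguments, the annuli and the intermediate contractions all disappear.

The ball property is the analogue of the lemma of \cite{MPVX15} for the
doubling selection probabilities of {\tt CLUSTER2}. We prove it directly, by
one Chernoff bound at a threshold fixed in advance, with no conditioning and no
order statistics. The underlying idea, that these probabilities grow smoothly,
is taken from \cite{CPPU15,CPPU16}. We apply it once to arrival times, instead
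of once per annulus, and this saves the logarithmic factor. The only results
quoted without proof are MapReduce sorting and prefix sums, and the classical
greedy spanner. Both are used only in the implementation. As a supplement, not
needed for the main theorem, we derive the factor $O(\log^2 n)$ for
{\tt CLUSTER2} itself, which implies Theorem~2 of \cite{CPPU16}.

\vspace*{0.1cm}\noindent
\emph{Paper organization.}
Section~\ref{sec-prelim} fixes the notation and the model.
Section~\ref{sec-cluster} proves the lemma and analyzes the decomposition.
Section~\ref{sec-diameter} bounds the approximation factor, proves the main
theorem (Theorem~\ref{thm-main}), and then treats {\tt CLUSTER2}.

\section{Preliminaries}\label{sec-prelim}
Throughout, $G=(V,E,w)$ is a connected undirected graph with $n\ge2$ nodes,
$m$ edges, and positive integer weights bounded by a polynomial in $n$. We
write $\dist(u,v)$ for the weighted distance and $\Phi(G)$, or just $\Phi$, for
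the largest distance. The \emph{ball} of radius $y$ around $x$ is
$\{v:\dist(x,v)\le y\}$. The symbol $\log$ denotes the binary logarithm, and
\emph{with high probability} means with probability $1-O(1/n)$. We set
\[
L=\lceil\log n\rceil,\qquad K=48L .
\]

\begin{definition}
A \emph{clustering} is a partition of $V$ into \emph{clusters}, each containing
a designated \emph{center}. If $c_v$ denotes the center of the cluster of $v$,
the \emph{radius} of the clustering is $\max_v\dist(c_v,v)$. The least radius
attainable with $\tau$ clusters is $R_G(\tau)$. A clustering is
\emph{$\Delta$-sparse} if every ball of radius $\Delta$ meets at most $K$
clusters.
\end{definition}

Let $\ell_y$ be the least integer such that any two nodes at distance at most
$y$ are joined by a shortest path with at most $\ell_y$ edges. It is
nondecreasing in $y$. A shortest path of weight in $(y,2y]$ consists of a
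maximal prefix of weight at most $y$, one more edge, and a suffix of weight
less than $y$. Hence
\begin{equation}\label{eq-hops}
\ell_{2y}\le 2\ell_y+1 .
\end{equation}

As in \cite{CPPU16}, we work in the \MR\ model of \cite{PPRSU12}. The data are
key-value pairs. In one \emph{round} they are grouped by key, and each group is
transformed by a \emph{reducer}. A reducer may use $M_L$ words of memory, and
the whole computation may use $M_T$ words. The implementation relies on two
standard facts.

\begin{fact}[\cite{GSZ11,PPRSU12}]\label{fact-sort}
In \MR\ with $M_T=\Theta(N)$, sorting $N$ items and computing their (segmented)
prefix sums take $O(\log_{M_L}N)$ rounds.
\end{fact}

\begin{fact}[\cite{ADDJS93}]\label{fact-spanner}
For every integer $h\ge1$, every undirected graph with $q$ nodes and positive
weights has a spanning subgraph (a \emph{spanner}) with $O(q^{1+1/h})$ edges in
which each distance grows by a factor at most $2h-1$.
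\end{fact}

\noindent
The spanner is built greedily, in linear space: scan the edges by increasing
weight, and keep $e$ unless the edges already kept join its endpoints by a path
of weight at most $(2h-1)w(e)$.

\section{Parallel graph decomposition}\label{sec-cluster}
Each node $v$ independently tosses $L$ coins, the $i$-th of which succeeds with
probability $p_i=\min\{1,2^i/n\}$. Its \emph{delay} $t_v\in\{1,\dots,L\}$ is
the index of its first success, which exists because $p_L=1$. We have
$\Pr(t_v=1)=2/n$ and, since $p_{i+1}\le2p_i$, also
$\Pr(t_v=i+1)\le2\Pr(t_v=i)$ for $i\ge1$. Summing over $i$ gives, for every
real $y$,
\begin{equation}\label{eq-smooth}
\Pr(t_v\le y+1)\le 2\Pr(t_v\le y)+2/n .
\end{equation}
Given a scale $\Delta>0$, think of each node $c$ as emitting a signal at time
$\Delta t_c$. The signal travels at unit speed and reaches $v$ at time
\[
T(c,v)=\Delta t_c+\dist(c,v).
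\]
A clustering is \emph{$\Delta$-delayed} if, for every $v$, the center $c_v$
minimizes $T(c,v)$ over all $c\in V$. Ties may be broken in any way. Such a
clustering always has small radius, because
\begin{equation}\label{eq-radius}
\dist(c_v,v)\le T(c_v,v)\le T(v,v)\le\Delta L .
\end{equation}
The next lemma is the only probabilistic argument of the paper, apart from
union bounds. Neither it nor \eqref{eq-radius} requires the graph to be
connected.

\begin{lemma}\label{lem-ball}
Fix $\Delta>0$. With probability at least $1-2/n^2$ over the delays, every
$\Delta$-delayed clustering is $\Delta$-sparse.
\end{lemma}

\begin{proof}
Fix a node $x$, let $B$ be the ball of radius $\Delta$ around it, and let $N_j$
be the number of nodes $c$ with $T(c,x)\le j\Delta$. If there is such a node
$c$, then for every $v\in B$
\[
T(c_v,x)\le T(c_v,v)+\Delta\le T(c,v)+\Delta\le T(c,x)+2\Delta\le(j+2)\Delta .
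\]
So if $N_j\ge1$, then $B$ meets at most $N_{j+2}$ clusters.

Each $N_j$ is the sum of the independent indicators of the events
$t_c\le j-\dist(c,x)/\Delta$. Its mean $\mu_j$ satisfies $\mu_0=0$ and, by
\eqref{eq-smooth}, $\mu_{j+1}\le2\mu_j+2$. Let $j$ be the least positive
integer such that $\mu_j\ge3\ln n$ or $j=L$. This index is not random. If
$\mu_j\ge3\ln n$, then $\Pr(N_j=0)\le e^{-\mu_j}\le n^{-3}$. If $j=L$, then
$N_j\ge1$ always, since $x$ itself is counted.

By the minimality of $j$, we have
$\mu_{j+2}\le8\mu_{j-1}+14\le24\ln n+14\le45L\ln2$. Therefore
\[
\Pr(N_{j+2}>K)\le2^{-K}\,\mathbb{E}\bigl[2^{N_{j+2}}\bigr]
\le2^{-K}e^{\mu_{j+2}}\le2^{-3L}\le n^{-3}.
\]
Thus $B$ meets more than $K$ clusters with probability at most $2/n^3$. A union
bound over $x$ completes the proof.
\end{proof}

A delayed clustering is computed by running Bellman-Ford from all nodes at
once. Number the nodes, and let each node $v$ keep a \emph{state}
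$(a_v,c_v,d_v)$, made of an arrival time, a center and a distance. In a
\emph{relaxation step}, all nodes $v$ simultaneously adopt the
lexicographically smallest among their own state and the triples
$(a_u+w(u,v),\,c_u,\,d_u+w(u,v))$ offered by their neighbors $u$.
Algorithm~\ref{alg-dec} doubles the scale until the clusters are few.

\begin{algorithm}[ht]
\caption{{\tt DECOMPOSE}$(G,\tau)$}\label{alg-dec}
\DontPrintSemicolon
\For{$\Delta\leftarrow1,2,4,\dots$}{
  draw fresh delays, and set $(a_v,c_v,d_v)\leftarrow(\Delta t_v,v,0)$ for every $v\in V$\;
  perform relaxation steps until a step changes no state\;
  \lIf{$|\{c_v:v\in V\}|\le K\tau$}{\Return the pairs $(c_v,d_v)$}
}
\end{algorithm}

\begin{theorem}\label{thm-dec}
Let $1\le\tau<n$ be an integer and let $R=R_G(\tau)$. With high probability,
{\tt DECOMPOSE}$(G,\tau)$ stops at a scale $\Delta<2R$, after
$O(\ell_{R\log n}\log n)$ relaxation steps, and returns a $\Delta$-sparse
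clustering with at most $K\tau$ clusters in which
$d_v=\dist(c_v,v)\le\Delta L$ for all $v$.
\end{theorem}

\begin{proof}
Consider one iteration. By induction, after $i$ steps the state of $v$ is the
smallest triple $(\Delta t_c+w(P),c,w(P))$ over all nodes $c$ and all walks $P$
from $c$ to $v$ with at most $i$ edges. With no limit on the number of edges,
the smallest triple comes from the lowest-numbered minimizer $c$ of
$T(\cdot,v)$ and a shortest path, whose weight is at most $\Delta L$ as in
\eqref{eq-radius}. So the iteration ends with these states after at most
$\ell_{\Delta L}+1$ steps. Each center $c=c_v$ lies in its own cluster, since a
node preferred to $c$ at $c$ would also be preferred at $v$, by the triangle
inequality. The result is thus a $\Delta$-delayed clustering with
$d_v=\dist(c_v,v)$.

As $\tau<n$, some two distinct nodes are within distance $R$, so $R\ge1$ and
$\ell_R\ge1$. Let $\Delta^*$ be the power of two in $[R,2R)$. The weights are
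polynomial, so there are $O(\log n)$ scales up to $\Delta^*$. By
Lemma~\ref{lem-ball}, with high probability the clustering computed at each of
these scales $\Delta$ is $\Delta$-sparse. The graph is covered by $\tau$ balls
of radius $R\le\Delta^*$, so a $\Delta^*$-sparse clustering has at most $K\tau$
clusters. Hence the algorithm stops at $\Delta^*$ or earlier. Finally,
$\Delta^*L\le4R\log n$, so by \eqref{eq-hops} each iteration takes at most
$4\ell_{R\log n}+4=O(\ell_{R\log n})$ steps.
\end{proof}

\section{Diameter Approximation}\label{sec-diameter}
We use the estimate of \cite{CPPU16}, whose quotient graph goes back to
\cite{Mey08}. Let $C$ be a clustering given with numbers
$d_v\ge\dist(c_v,v)$, and let $\rho=\max_v d_v$. The \emph{quotient graph}
$G_C$ has one node per cluster. Every edge $(u,v)$ of $G$ with $c_u\ne c_v$
contributes an edge of weight $d_u+w(u,v)+d_v$ between the two clusters, and
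only the lightest of any parallel edges is kept. The estimate is
\[
\Papx=\Phi(G_C)+2\rho .
\]
Its analysis is deterministic.

\begin{theorem}\label{thm-apx}
If $C$ is $\Delta$-sparse for some $\Delta>0$ and
$\rho\le L\min\{\Delta,\Phi\}$, then
\[
\Phi\le\Papx\le(1+4KL)\,\Phi=O(\Phi\log^2n).
\]
\end{theorem}

\begin{proof}
An edge of $G_C$ weighs at least the distance in $G$ between the two centers.
Hence $\dist(u,v)\le2\rho+\dist(c_u,c_v)\le\Papx$ for all $u,v$.

For the upper bound, take two clusters at distance $\Phi(G_C)$ in $G_C$, and a
shortest path $\pi$ of $G$ from the center $s$ of one to the center of the
other. Group the nodes $v$ of $\pi$ by the value of
$\lfloor\dist(s,v)/\Delta\rfloor$. There are at most $\Phi/\Delta+1$ groups,
and each lies in the ball of radius $\Delta$ around its first node. So $\pi$
meets $k\le K(\Phi/\Delta+1)$ clusters. Erasing the cycles from the walk that
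$\pi$ traces in $G_C$ leaves a path with at most $k-1$ edges. These come from
distinct edges of $\pi$, and each weighs at most $2\rho$ more than the edge it
comes from. Thus $\Phi(G_C)\le\Phi+2\rho(k-1)$, and
\[
\Papx\le\Phi+2\rho k\le\Phi+2K\Bigl(\frac{\rho}{\Delta}\,\Phi+\rho\Bigr)
\le(1+4KL)\,\Phi .\qedhere
\]
\end{proof}

\subsection{Implementation in the \MR\ model}
We can now prove the main theorem. With $\log^3n$ in place of $\log^2n$, it is
Theorem~3 of \cite{CPPU16}.

\begin{theorem}\label{thm-main}
Let $G$ be a connected undirected graph with $n$ nodes, $m$ edges and
polynomially bounded positive integer weights. Fix constants
$0<\epsilon'<\epsilon<1$ and put $\tau=\lceil n^{\epsilon'}\rceil$. There is an
\MR\ algorithm with $M_T=\Theta(m)$ and $M_L=\Theta(n^\epsilon)$ that, with
high probability, runs for $O(\ell_{R_G(\tau)\log n}\log n)$ rounds and returns
a value between $\Phi(G)$ and $O(\Phi(G)\log^2n)$.
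\end{theorem}

\begin{proof}
We may assume that $n$ is large, so that $\tau<n$. Run
{\tt DECOMPOSE}$(G,\tau)$, storing $O(1)$ words per node and per directed copy
of an edge. To perform a relaxation step, sort the edges by tail and copy the
tail's state onto them with a segmented prefix sum. Then sort the offers by
head and value, and keep the best one for each head. Detecting a change,
counting the centers, finding $\rho$ and building $G_C$ also take a constant
number of sorts and prefix sums. By Fact~\ref{fact-sort}, each of these
operations takes $O(1)$ rounds and $O(m)$ space.

Theorem~\ref{thm-dec} now gives the round bound. It also gives a
$\Delta$-sparse clustering with $\rho\le\Delta L$, and $\rho\le\Phi$ because
the $d_v$ are true distances. So Theorem~\ref{thm-apx} applies, and it remains
to overestimate $\Phi(G_C)$ by at most a constant factor in $O(1)$ rounds.

The graph $G_C$ has $q=O(n^{\epsilon'}\log n)$ nodes, but its edges may not fit
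in one reducer. As in \cite{CPPU15} we sparsify it, here by filtering in the
manner of \cite{LMSV11}. Put $\eta=(\epsilon-\epsilon')/3$ and
$h=\lceil1/\eta\rceil$. By Fact~\ref{fact-spanner}, every subgraph of $G_C$ has
a spanner with $O(qn^\eta)=O(n^{\epsilon-\eta})$ edges. While the $r$ remaining
edges do not fit in one reducer, split them among $O(r/n^\epsilon)$ reducers,
and let each reducer replace its share by a spanner. Such a pass takes $O(1)$
rounds, leaves $O(r/n^\eta)$ edges, and multiplies each distance by a factor
between $1$ and $2h-1$. Initially $r\le n^2$, so $O(1/\eta)=O(1)$ passes
suffice. One reducer then computes the diameter $D$ of the remaining graph, in
linear space, by running Dijkstra's algorithm from each node in turn. We have
$\Phi(G_C)\le D=O(\Phi(G_C))$, and we return $D+2\rho$.
\end{proof}

\subsection{The original algorithm}
Theorem~2 of \cite{CPPU16} bounds the estimate obtained from the particular
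algorithm {\tt CLUSTER2}. To recover it, we only have to check that this
algorithm computes a delayed clustering.

{\tt CLUSTER2} sets $\Delta$ to twice the radius of a preliminary clustering,
whose construction is irrelevant here. It grows clusters only along
\emph{light} edges, those of weight at most $\Delta$. Initially all nodes are
uncovered. Iteration $i=1,\dots,L$ has three phases.
\begin{enumerate}
\item Each uncovered node becomes a center with probability $p_i$. All centers,
old and new, get the label $0$, and the other uncovered nodes get the label
$\infty$.
\item Edges are relaxed as long as some label can be lowered to a value at most
$\Delta$. Each previously uncovered node $v$ that ends with a finite label
$\delta_v$ is now covered, and joins the center $c_v$ from which that label
originates.
\item Each cluster is contracted to its center. A light edge from a newly
covered node $u$ to an uncovered node $v$ becomes an edge $(c_u,v)$ of weight
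$\delta_u+w(u,v)-\Delta$.
\end{enumerate}
The distance $d_v$ reported for $v$ is the original weight of the light path
along which its cluster reached it.

\begin{corollary}
Whatever value of $\Delta$ the preliminary clustering supplies, the estimate
obtained from {\tt CLUSTER2} on $G$ satisfies $\Phi\le\Papx\le(1+4KL)\Phi$ with
probability at least $1-2/n^2$.
\end{corollary}

\begin{proof}
If $\Delta=0$, all clusters are singletons and $\Papx=\Phi$. So fix $\Delta>0$,
and let $H$ be the spanning subgraph of light edges. Toss all coins in advance,
so that a node $c$ still uncovered in iteration $i$ becomes a center exactly
when $t_c=i$. For a node $v$ covered in iteration $i$, put
$a_v=i\Delta+\delta_v$. We use three properties.
\begin{itemize}
\item[(a)] $a_v=\Delta t_{c_v}+d_v$. This holds at a new center, and both sides
grow by $w(e)$ when the cluster crosses an edge $e$. Indeed, the $\Delta$
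subtracted in Phase~3 offsets the increase of $i$.
\item[(b)] $a_c\le\Delta t_c$ for every node $c$, because $c$ is either covered
before iteration $t_c$ or becomes a center in it.
\item[(c)] $a_v\le a_u+w(u,v)$ for every light edge. Let $u$ be covered in
iteration $i$. If $v$ is covered earlier, then $a_v\le i\Delta\le a_u$. If $v$
is covered in iteration $i$, then $\delta_v\le\delta_u+w(u,v)$, since Phase~2
has ended. Otherwise the edge created in Phase~3 weighs at most $\Delta$, so
$v$ is covered in iteration $i+1$ with $\delta_v\le\delta_u+w(u,v)-\Delta$.
\end{itemize}
By (b) and (c), $a_v\le\Delta t_c+\dist_H(c,v)$ for all $c$. Together with (a)
and $d_v\ge\dist_H(c_v,v)$, this shows that $d_v=\dist_H(c_v,v)$ and that the
clustering is $\Delta$-delayed in $H$. Balls of radius $\Delta$ are the same in
$H$ and in $G$, so by Lemma~\ref{lem-ball} the clustering is $\Delta$-sparse in
$G$ with probability at least $1-2/n^2$. By \eqref{eq-radius},
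$\rho\le\Delta L$. If $\Delta>\Phi$, then all shortest paths of $G$ are light,
and so $\rho\le\Phi$. In either case Theorem~\ref{thm-apx} applies.
\end{proof}

\end{document}
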